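# Piecewise Linear Networks With One or Two Spare Hidden Neurons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network with $d$ inputs, one hidden layer of $L$ saturating linear neurons, and $m$ outputs has enough weights to match about $dL/m$ input/output pairs when $d$ is large. We show that this count fails in the worst case when $L=m+1$ and $m\ge2$. There is an open set of families of $d+4m+2$ pairs in general position that no weights can match. In particular, Alltop's guarantee of $d+2$ pairs for the $(d,3,2)$ network cannot be raised by more than 7 in any dimension.

If instead $L\ge m+2$, or $L=2$ and $m=1$, the number of pairs in general position that can always be matched exceeds $d$ by an amount of order $d$, for fixed $L$ and $m$. If in addition $L-m$ divides $m$, this number is $dL/m+O(1)$.

## INTRODUCTION

The number of input/output pairs that a layered network can reproduce is usually estimated by counting weights. This report identifies a family of networks for which that estimate is too large by a fixed proportion as the input dimension grows. The family includes the basic network of Alltop's construction in Reference 1.

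A $(d,L,m)$ network computes

$$F_W(x)=B\,p(Ax+a)+b ,$$

where $A$ is $L$ by $d$, $B$ is $m$ by $L$, and $p(t)=\max(-1,\min(1,t))$ acts on each coordinate. The network *accommodates* the pairs $(x_j,y_j)$ if some choice of weights $W=(A,a,B,b)$ gives $F_W(x_j)=y_j$ for all $j$. Its *capacity* $C(d,L,m)$ is the largest $N$ such that it accommodates every family of $N$ pairs whose inputs and whose outputs are in general position. The outputs cannot span $\mathbb R^m$ with fewer than $m$ hidden neurons, so we call $L-m$ the number of *spare* neurons.

There are $w=dL+L+Lm+m$ weights, and $F_W(x)$ is locally Lipschitz in $W$. If $w<mN$, the attainable outputs therefore form a null set. This gives the dimensional bound, which Reference 1 credits to Reference 2:

$$C(d,L,m)\le w/m=L+1+(d+1)L/m . \tag{1}$$

The algorithm of Reference 1 assigns weights for $d+L-1$ pairs when $L=3n$ and $m=2n$. For these networks the lower bound grows like $d$, while Inequality 1 grows like $3d/2$. We show that the correct rate depends on $n$:

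$$d+2\le C(d,3,2)\le d+9 , \tag{2}$$

$$\lfloor 3d/2\rfloor\le C(d,3n,2n)\le 3d/2+3n+5/2\qquad(n\ge2). \tag{3}$$

Thus Alltop's bound is optimal up to an additive constant for $n=1$, and the dimensional bound is optimal up to an additive constant for each $n\ge2$. Both statements are cases of the results in Table 1.

TABLE 1. Bounds on the Capacity.

| Network | Lower bound | Upper bound |
|---|---|---|
| $L=m+1$, $m\ge2$ | $d+1$; $d+2$ if $m=2$ (Reference 1) | $d+4m+1$ (Theorem 1) |
| $L=m+k$, $k\ge2$ | $d+\lfloor d/\lceil m/k\rceil\rfloor$ (Theorem 2) | Inequality 1 |
| $L=2$, $m=1$ | $2d$ (Theorem 3) | $2d+5$ (Inequality 1) |

Theorem 1 is the main result. It also holds for rectified linear (ReLU) neurons.

Passing a hyperplane through $d$ inputs at a time goes back to Reference 3, which treats binary outputs. Reference 4 bounds the number of hidden neurons for several real outputs. For one real output and inputs in general position, Reference 5 shows that $4\lceil N/d\rceil$ ReLU neurons suffice, and Reference 6 gives $2\lceil N/(d+1)\rceil$. Reference 7 obtains about $2N/d$ for generic inputs and a wide class of transfer functions. Applied to each output separately, these last three constructions need $2m$ neurons to reach about $d$ pairs.

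The earlier upper bounds known to us count weights, as in References 2 and 7, or count linear pieces along a line of inputs, as in Reference 8. Collinear inputs are not in general position when $d>1$. We know of no earlier proof that a fixed piecewise linear network with $L>m$ falls short of Inequality 1 by an amount proportional to $d$.

## BACKGROUND AND NOTATION

We use the following terms.

**General position.** A finite subset of $\mathbb R^d$ is in general position if every subset of at most $d+1$ points is affinely independent. The values of an affine function can be prescribed freely on such a subset.

**Sign changes.** For a real sequence $s$, $\operatorname{var}(s)$ is the number of sign changes left after the zeros are deleted. A *signing* of $s$ is a sequence of signs $\pm1$ that agrees with the sign of every nonzero term. The least number of changes in a signing of $s$ is $\operatorname{var}(s)$.

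**Total positivity.** A matrix is totally positive if all its square minors are strictly positive. Rows and columns are always taken in increasing order. The matrix $(r^j)$, with $r=1,2,\dots$ and $j=0,1,\dots$, is a classical example (Reference 9).

REMARKS. The capacity is nondecreasing in $L$. If $L\ge m$, it is at least $d+1$, since any affine map can be computed on a finite set within the linear range of $p$.

The proof of Theorem 3 uses the following result (Reference 10).

BORSUK–ULAM THEOREM. Every continuous odd map from the sphere $S^n$ to $\mathbb R^n$ has a zero.

## SIGN PATTERNS ON FINITE SETS

The first lemma is the classical variation-diminishing property (Reference 9). We include its short proof.

**LEMMA 1.**

(a) Let $M$ have $k$ columns, with all $k$ by $k$ minors positive, and let $c\ne0$. Then every signing of $Mc$ has at most $k-1$ changes.

(b) If $T$ is totally positive, then $\operatorname{var}(Ts)\le\operatorname{var}(s)$ for every vector $s$.

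PROOF. (a) Otherwise there are rows $r_0<\dots<r_k$ for which the numbers $(-1)^l(Mc)_{r_l}$ are all nonnegative or all nonpositive. Let $D_l>0$ be the minor formed from these rows with $r_l$ omitted. Appending the column $Mc$ to the $k+1$ rows gives a singular matrix, so

$$\sum_l(-1)^lD_l\,(Mc)_{r_l}=0 .$$

All $k+1$ entries must then vanish, which forces $c=0$.

(b) Assume $s\neq0$ and put $n=\operatorname{var}(s)$. The nonzero entries of $s$ fall into $n+1$ runs of constant sign. Write $s=Sc$, where each column of $S$ holds the absolute values of one run and is zero elsewhere, and $c$ lists the signs of the runs. The maximal minors of $S$ are nonnegative and not all zero. By the Cauchy–Binet formula, all minors of $TS$ of order $n+1$ are positive. Apply (a) to $TS$. ∎

The next lemma is Lemma 2 of Reference 1, with the signs of the saturated values recorded.

**LEMMA 2.** Let $X$ be a finite set in general position in $\mathbb R^d$, and let $Z\subset X$ have at most $d$ points.

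(a) There is an affine function $h$ whose zero set in $X$ is exactly $Z$.

(b) For any such $h$, there is an affine function $f$ for which $p(f)$ takes any prescribed values in $[-1,1]$ on $Z$ and equals $\operatorname{sign}h$ on $X\setminus Z$.

PROOF. Consider the space of affine functions vanishing on $Z$. Those that also vanish at a given point of $X\setminus Z$ form a proper subspace. Choose $h$ outside these finitely many subspaces. For (b), let $g$ be an affine function with the prescribed values on $Z$, and take $f=g+Kh$ with $K$ large. ∎

We now describe the data that defeat one spare neuron. They consist of $d+1$ *vertex pairs* $(x_j,y_j)$, $0\le j\le d$, and $4m+1$ *inner pairs* $(q_r,v_r)$, $1\le r\le4m+1$. We call this family *oscillatory* if it satisfies three conditions.

(O1) The $x_j$ are affinely independent, and $q_r=\sum_jT_{rj}x_j$, where $T$ is totally positive with row sums 1.

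(O2) The matrix with rows $(1,y_j^{\mathsf T})$ has all minors of order $m+1$ positive.

(O3) For every nonconstant affine function $\psi$ on $\mathbb R^m$, there are $3m+2$ increasing indices $r$ at which $\psi(v_r)$ is alternately greater than $\max_j\psi(y_j)$ and less than $\min_j\psi(y_j)$.

Condition (O2) is vacuous if $d<m$. By (O1), the $q_r$ lie inside the simplex with vertices $x_j$. Since no square minor of $T$ vanishes, the $d+4m+2$ inputs are in general position.

**LEMMA 3.** For all $d$ and $m$, the oscillatory families contain a nonempty open subset of the space of families of $d+4m+2$ pairs. In particular, some of them have their outputs in general position.

PROOF. Take any simplex with vertices $x_j$, and put

$$T_{rj}=\frac{r^j}{1+r+\dots+r^d},\qquad y_j=\theta\,(j,j^2,\dots,j^m),\qquad v_r=(-1)^r(1,r,\dots,r^{m-1}),$$

with $\theta>0$. Conditions (O1) and (O2) hold, and they survive small perturbations of the inputs and outputs.

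For (O3) it is enough to consider linear $\psi$ of norm 1. By Lemma 1(a), every signing of the sequence $(-1)^r\psi(v_r)$ has at most $m-1$ changes among its $4m$ consecutive pairs. Hence every signing of $\psi(v_r)$ has at least $3m+1$ changes. Therefore

$$\mu(\psi)=\max_{e=\pm1}\ \max_{r_0<\dots<r_{3m+1}}\ \min_l\ e(-1)^l\psi(v_{r_l})>0 .$$

The function $\mu$ is continuous, so $\mu\ge2\eta$ on the unit sphere for some $\eta>0$. Then (O3) holds whenever every $\|y_j\|<\eta$ and each $v_r$ is moved by less than $\eta$. A small $\theta$ gives the required open set. ∎

**EXAMPLE 1.** Let $m=2$. The vertex outputs lie on a tiny arc of a parabola. The nine inner outputs $(-1)^r(1,r)$ jump back and forth past this arc. The polygonal path through them crosses every line that meets the arc at least seven times. We shall see that a $(d,3,2)$ network can produce only six such crossings, however many inputs it has.

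## NETWORKS WITH ONE SPARE NEURON

**THEOREM 1.** Let $d\ge1$ and $m\ge2$. No $(d,m+1,m)$ network accommodates an oscillatory family. Consequently

$$C(d,m+1,m)\le d+4m+1 .$$

The proof studies the amount by which a neuron's input overshoots its linear range. With one spare neuron, the desired output restricts which neurons can overshoot and in which direction. We use this to bound the sign changes of a difference of two overshoots.

PROOF. Suppose that some weights accommodate an oscillatory family. For a data input $x$, write $y(x)$ for its desired output. Number the hidden neurons $0,\dots,m$, and let $z_i(x)$ be the affine input to neuron $i$.

By (O1), every nondecreasing function $u$ of an affine function of $x$ satisfies

$$\min_j u(x_j)\le u(q_r)\le\max_j u(x_j)\qquad\text{for all }r. \tag{4}$$

Convexity obstructions of this kind are familiar from the study of narrow deep networks (Reference 11).

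*Step 1. A normal form.* By (O3), the outputs affinely span $\mathbb R^m$. Hence $B$ has rank $m$, and its kernel is spanned by one vector $\kappa$. Choose a matrix $E$ with $BE=I$. The square matrix $[E\mid\kappa]$ is invertible. At every data input there is a scalar $t(x)$ such that

$$p(z_i(x))=E_i\,(y(x)-b)+t(x)\kappa_i\qquad(0\le i\le m),$$

where $E_i$ is row $i$ of $E$.

Suppose $\kappa_i=0$. Then $E_i\ne0$, so on the data $p(z_i)$ is a nonconstant affine function of $y$. By (O3), its value at some $q_r$ exceeds all its values at the vertices. This contradicts (4). Thus every $\kappa_i$ is nonzero.

Put

$$f_i=z_i/\kappa_i,\qquad c_i=1/|\kappa_i|,\qquad u_i=p(z_i)/\kappa_i,\qquad s_i=f_i-u_i .$$

Since $p$ is odd, $u_i$ is the affine function $f_i$ truncated to $[-c_i,c_i]$. So $u_i$ satisfies (4), and the overshoot $s_i$ satisfies

$$s_i>0\ \Rightarrow\ u_i=c_i,\qquad s_i<0\ \Rightarrow\ u_i=-c_i .$$

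On the data, $u_i=t+E_i(y-b)/\kappa_i$. The rows $(E_i/\kappa_i,1)$ are linearly independent, hence distinct. Therefore, on the data, each difference $u_i-u_{i'}$ with $i\ne i'$ equals a nonconstant affine function of $y$.

Because $m\ge2$, there are at least three neurons. Renumber them so that $c_0\le c_1\le c_2$. Define nonconstant affine functions $\psi$ and $\chi$ on $\mathbb R^m$ so that, on the data,

$$u_1-u_2=\psi(y),\qquad u_1-u_0=\chi(y).$$

Finally, put $\delta=c_2-c_1\ge0$ and $s=s_1-s_2$.

*Step 2. At the vertices, $s$ has at most $3m$ sign changes.* Consider the three affine functions

$$\psi+\delta,\qquad\psi-\delta,\qquad\chi .$$

Suppose $s>0$ at a data input. Then $s_1>0$ or $s_2<0$ there.

- If $s_1>0$, then $u_1=c_1$. Hence $\psi\ge c_1-c_2=-\delta$ and $\chi\ge c_1-c_0\ge0$.
- If $s_2<0$, then $u_2=-c_2$. Hence $\psi\ge c_2-c_1=\delta\ge-\delta$.

In both cases, at least two of the three functions are nonnegative at the corresponding output. Reversing all signs shows that where $s<0$, at least two are nonpositive.

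Let $j_0<\dots<j_n$ be indices at which $s(x_j)$ is nonzero and alternates in sign. For each of the three functions, form a signing of its values at $y_{j_0},\dots,y_{j_n}$, giving any zero the sign of $s$ at that index. By (O2) and Lemma 1(a), each of these signings has at most $m$ changes.

At every index, at least two of the three signings agree with $s$. For any two consecutive indices, some signing therefore agrees with $s$ at both, and that signing changes between them. It follows that $n\le3m$. Writing $\mathbf s=(s(x_0),\dots,s(x_d))$, we have

$$\operatorname{var}(\mathbf s)\le3m . \tag{5}$$

*Step 3. The inner pairs force at least $3m+1$ sign changes.* The function $f_1-f_2$ is affine in $x$, and on the data it equals $\psi(y)+s$. Evaluating it at $q_r=\sum_jT_{rj}x_j$ gives

$$(T\mathbf s)_r=s(q_r)+\Big[\psi(v_r)-\sum_jT_{rj}\psi(y_j)\Big]. \tag{6}$$

Suppose $\psi(v_r)>\max_j\psi(y_j)$. The bracket in (6) is then positive. We claim that $s(q_r)\ge0$. If not, one of the following holds.

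- $s_1(q_r)<0$. Then $u_1(q_r)=-c_1\le u_1(x_j)$, so for every $j$,
$$u_2(q_r)=u_1(q_r)-\psi(v_r)<u_1(x_j)-\psi(y_j)=u_2(x_j).$$
- $s_2(q_r)>0$. Then $u_2(q_r)=c_2\ge u_2(x_j)$, so for every $j$,
$$u_1(q_r)=u_2(q_r)+\psi(v_r)>u_2(x_j)+\psi(y_j)=u_1(x_j).$$

Each case contradicts (4). Thus $(T\mathbf s)_r>0$. Reversing all signs shows that $(T\mathbf s)_r<0$ whenever $\psi(v_r)<\min_j\psi(y_j)$.

Condition (O3) now gives $\operatorname{var}(T\mathbf s)\ge3m+1$. But Lemma 1(b) and (5) give $\operatorname{var}(T\mathbf s)\le3m$. This contradiction proves the first assertion, and Lemma 3 gives the bound on the capacity. ∎

Taking $m=2$ gives the upper bound in (2). The lower bound there is Alltop's.

REMARKS. The obstruction holds on an open set of data, so no genericity assumption removes it. For the same reason, the outputs in this open set cannot be matched to arbitrarily small error.

Theorem 1 also holds for ReLU neurons. On a finite set, $\max(0,z)=K\,(p(z/K-1)+1)$ for large $K$, so a ReLU network can be rewritten with $p$ and the same $L$.

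No argument based only on the dimension of the attainable outputs can prove Theorem 1. Let $X$ be any set of $N=d+\lfloor d/m\rfloor$ inputs in general position. Split $X$ into $m+1$ parts, each with at least $N-d$ points. By Lemma 2, neuron $i$ can be saturated on part $i$ and take arbitrary values in $[-1,1]$ elsewhere. If every $m$ columns of $B$ are independent, the $N$ outputs then fill a set with nonempty interior. For large $d$, there are thus input sets on which both the attainable and the unattainable outputs have interior points.

## WEIGHT ASSIGNMENT IN THE REMAINING CASES

With a second spare neuron, the kernel of $B$ is a plane. It can then meet the boundary of the cube $[-1,1]^L$ in many different faces, and this removes the obstruction. We begin with an example.

**EXAMPLE 2.** Consider a $(d,6,4)$ network, and divide its neurons into three consecutive groups of two. The vectors

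$$\kappa_0=\tfrac13(3,3,-2,-1,-1,-2),$$
$$\kappa_1=\tfrac13(-1,-2,3,3,-2,-1),$$
$$\kappa_2=\tfrac13(-2,-1,-1,-2,3,3)$$

sum to zero and span a plane. Take this plane as the kernel of $B$.

Each $\kappa_g$ saturates group $g$ and leaves the other four neurons strictly inside their linear range. Send one third of the inputs near $\pm\kappa_0$, one third near $\pm\kappa_1$, and one third near $\pm\kappa_2$. At each input, four free coordinates remain to produce the four outputs. Each neuron is unsaturated on two thirds of the inputs, so Lemma 2 allows about $3d/2$ inputs in all.

Two separate $(d,3,2)$ networks have the same numbers of neurons and outputs. By Theorem 1, they already fail on some families of $d+10$ pairs.

**THEOREM 2.** Let $L=m+k$ with $k\ge2$, and put $\nu=\lceil m/k\rceil$. The $(d,L,m)$ network accommodates any $N=d+\lfloor d/\nu\rfloor$ pairs whose inputs are in general position. The outputs may be arbitrary.

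PROOF. The weights are assigned in four steps.

(1) *Partition the inputs and the neurons.* Since $N\ge(\nu+1)(N-d)$, the input set $X$ splits into parts $X_0,\dots,X_\nu$, each with at least $N-d$ points. Then $|X\setminus X_g|\le d$. By Lemma 2(a), there is an affine function $h_g$ whose zero set in $X$ is $X\setminus X_g$. Split the neurons into groups $G_0,\dots,G_\nu$ of size at most $k$, with $|G_0|=k$.

(2) *Choose the kernel.* Since $k\ge2$, there are pairwise nonparallel unit vectors $\xi_0,\dots,\xi_\nu$ in $\mathbb R^k$. For each $g$, choose linearly independent vectors $\alpha_i$, $i\in G_g$, in the hyperplane $\{\alpha:\alpha\cdot\xi_g=1\}$. Take them so close to $\xi_g$ that $|\alpha_i\cdot\xi_{g'}|<1$ for all $g'\ne g$. Put

$$U=\{(\alpha_i\cdot\xi)_{i=1}^L:\xi\in\mathbb R^k\},\qquad\kappa_g=(\alpha_i\cdot\xi_g)_{i=1}^L .$$

The space $U$ has dimension $k$, and it projects onto the coordinates of each group. The vector $\kappa_g\in U$ equals 1 on $G_g$ and has all other coordinates in $(-1,1)$. Let $B_0$ be an $m$ by $L$ matrix with kernel $U$. It has rank $m$.

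(3) *Choose the hidden outputs.* For $x_j\in X_g$, take $e_j$ with $B_0e_j=y_j$. After subtracting a member of $U$, we may assume that $e_j$ vanishes on $G_g$. Put

$$u_j=\operatorname{sign}(h_g(x_j))\,\kappa_g+\varepsilon e_j .$$

For small $\varepsilon>0$, every $u_j$ lies in $[-1,1]^L$.

(4) *Compute the weights.* For $i\in G_g$, coordinate $i$ of $u_j$ equals $\operatorname{sign}h_g(x_j)$ whenever $x_j\in X_g$. Lemma 2(b) therefore supplies a neuron that produces coordinate $i$ of every $u_j$. With $B=B_0/\varepsilon$ and $b=0$, we obtain $F_W(x_j)=y_j$ for all $j$. ∎

If $k$ divides $m$, then $N=\lfloor dL/m\rfloor$. This differs from Inequality 1 by less than $L+2+L/m$, independently of $d$. Taking $k=n$ and $m=2n$ proves (3).

One case remains. The proof of Theorem 1 needed three neurons, and the next result shows that its conclusion is false with two. The argument is of the type used for the ham sandwich theorem (Reference 10).

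**THEOREM 3.** The $(d,2,1)$ network accommodates any $2d$ pairs whose inputs are in general position. The outputs may be arbitrary.

PROOF. The case $d=1$ is immediate, so let $d\ge2$. Let $V\subset\mathbb R^{2d}$ be the space of value vectors of affine functions on the inputs. It has dimension $d+1$, and its members are determined by any $d+1$ coordinates.

The polytope $Q=V\cap[-1,1]^{2d}$ has finitely many vertices, none of them zero. Choose a $d$-dimensional linear subspace $H\subset V$ containing no vertex of $Q$. The set

$$\Sigma=\{t\in H:\|t\|_\infty=1\}$$

is identified with $S^{d-1}$ by radial projection.

For $0<\delta<1$, define $\omega_\delta$ on $\Sigma$ by

$$\omega_\delta(t)_j=\operatorname{sign}(t_j)\max(|t_j|-1+\delta,\,0).$$

This map is continuous, odd, and nowhere zero. The quotient $\mathbb R^{2d}/V$ has dimension $d-1$. By the Borsuk–Ulam theorem, there is $t^\delta\in\Sigma$ with $\omega_\delta(t^\delta)\in V$.

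Let $\delta\to0$ along a sequence for which $t^\delta$ converges to some $t\in\Sigma$ and the sign pattern of $\omega_\delta(t^\delta)$ is constant. Let $h$ be any one of these vectors $\omega_\delta(t^\delta)$. Then $h$ is a nonzero member of $V$, and

$$t_j=\operatorname{sign}h_j\qquad\text{whenever }h_j\ne0 .$$

Since $h\neq0$, it has at most $d$ zero coordinates, and so at least $d$ nonzero ones. On the other hand, at most $d$ coordinates of $t$ equal $\pm1$, because $d+1$ such coordinates would make $t$ a vertex of $Q$. Hence the support $S$ of $h$ has exactly $d$ elements, and $|t_j|<1$ for $j\notin S$.

Let $y\in\mathbb R^{2d}$ be the vector of desired outputs. Choose $g\in V$ that agrees with $y$ on $S$, and put

$$u=t+\varepsilon(y-g),\qquad u'=(t-\varepsilon g)/2 .$$

For small $\varepsilon>0$, the vector $u$ equals $\operatorname{sign}h$ on $S$ and lies in $(-1,1)$ at the other $d$ coordinates. By Lemma 2(b), it is the output of one neuron. The vector $u'$ lies in $V\cap[-1,1]^{2d}$, so it is the output of a second neuron working in its linear range. Finally, $y=(u-2u')/\varepsilon$. ∎

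In summary, Theorems 1 through 3 and Inequality 1 give the following classification.

**COROLLARY.** Fix $L\ge m\ge1$.

(1) The difference $C(d,L,m)-d$ stays bounded as $d\to\infty$ if and only if either $L=m$, or $L=m+1$ and $m\ge2$. In all other cases it is of order $d$.

(2) In those other cases, if $L-m$ divides $m$, then $C(d,L,m)=dL/m+O(1)$.

(3) If $m\ge2$ and $d+4m+2\le N\le d+\lfloor d/\lceil m/2\rceil\rfloor$, then the least number of hidden neurons that accommodates every family of $N$ pairs in general position is exactly $m+2$.

We have not determined the best additive term in Theorem 1, or the leading coefficient of the capacity when $L-m$ does not divide $m$.

## REFERENCES

1. W. O. Alltop. *Piecewise Linear Neural Networks*. China Lake, Calif., Naval Air Warfare Center Weapons Division, August 1992. (NAWCWPNS TP 8071.)

2. J. M. Martin. *Equations of Learning and Capacity of Layered Neural Networks*. China Lake, Calif., Naval Weapons Center, May 1989. (NWC TP 7013.)

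3. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity*, Vol. 4 (1988), pp. 193-215.

4. A. Elisseeff and H. Paugam-Moisy. "Size of Multilayer Networks for Exact Learning: Analytic Approach," *Advances in Neural Information Processing Systems 9* (1996), pp. 162-168.

5. S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. "Network Size and Weights Size for Memorization With Two-Layers Neural Networks," arXiv:2006.02855 (2020).

6. M. Matena and C. Raffel. "A Combinatorial Perspective on the Optimization of Shallow ReLU Networks," arXiv:2210.00176 (2022).

7. L. Madden and C. Thrampoulidis. "Memory Capacity of Two Layer Neural Networks With Smooth Activations," arXiv:2308.02001 (2023).

8. C. Yun, S. Sra, and A. Jadbabaie. "Small ReLU Networks Are Powerful Memorizers: A Tight Analysis of Memorization Capacity," arXiv:1810.07770 (2018).

9. A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

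10. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

11. B. Hanin and M. Sellke. "Approximating Continuous Functions by ReLU Nets of Minimal Width," arXiv:1710.11278 (2017).
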